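# Phase error correction without the square root: secrecy of binary linear hash functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase error method bounds the $L_1$ distinguishability $d_1'$ of a key by a multiple of $\sqrt{P_e}$, where $P_e$ is the failure probability of a virtual phase error correction. We remove the square root for binary linear hash functions, with no universality assumption, in two settings.

First, suppose that the phase errors are independent and that their nonzero probabilities are at least $p$. Then every such function satisfies $d_1'\le(12/p)P_e\log(e/P_e)$ at every block length. When Eve holds the environment of a qubit Pauli channel, we also have $d_1'\ge2P_e$, and the logarithm cannot be dropped. Hence, for i.i.d. qubit Pauli channels, the $L_1$ criterion, the modified mutual information and $P_e$ have the same exponent along every sequence of linear hash functions. Above a critical rate, we obtain the optimal $L_1$ exponent among all hash functions.

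Second, we treat coherent attacks on the ideal qubit BB84 protocol with a random permutation and a test threshold of at most one half. For every linear hash function that retains at least about 19% of its input, the worst-case secrecy equals the worst-case phase error probability up to a polynomial factor.

## I. Introduction

### A. Overview

Privacy amplification turns a partially secret string $A$ into a key $f(A)$. The composable measure of the quality of this key is the $L_1$ distinguishability criterion $d_1'$ [2]. For a linear function $f$, the standard way to bound it goes through the dual code $D=(\operatorname{Ker}f)^\perp$. If $D$ corrects the errors in the conjugate basis except with probability $P_e$, then

$$d_1'\le 2\sqrt{2P_e}. \tag{1}$$

This method originates in the proof of Shor and Preskill [3]. Bounds of the form (1) were developed by Koashi [4], Hayashi [5], and Hayashi and Tsurumaru [6], [7], and they remain in use [8], [9]. The method applies to any linear code, whether fixed or random. Its cost is the square root, which halves the exponent of the code.

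Hayashi [1] studied the exponents of $d_1'$ and of the modified mutual information $I'$ under quantum side information. For Pauli channels, his bound for $d_1'$ has the exponent given by (1), and he stated that this exponent is exact for random linear hashing under i.i.d. phase flips [1, Appendix E]. He also pointed out that the general inequalities between the two criteria do not determine one exponent from the other.

This leaves a basic question: how secret is the key produced by a given linear hash function? We show that, in the two main settings of the phase error method, the answer is essentially $P_e$ rather than $\sqrt{P_e}$.

### B. Main results

Assume that the phase errors are independent, possibly after conditioning on side information, and that all their nonzero conditional probabilities are at least $p$. For every binary linear hash function, we prove (Theorem 2)

$$d_1'\le\frac{12}{p}\,P_e\log\frac e{P_e}. \tag{2}$$

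The constant depends on neither the block length nor the code. When Eve holds the environment of a Pauli channel, $d_1'\ge2P_e$. Thus (2) determines the secrecy of each individual function up to a factor of order $\log(e/P_e)$, and this factor is necessary (Lemma 5).

For i.i.d. qubit Pauli channels, it follows that $d_1'$, $I'$ and $P_e$ have a common exponent for every sequence of linear hash functions, at every rate (Theorem 6). Above the critical rate of the phase error channel, we also determine the optimal exponent of $d_1'$ among all hash functions, linear or not (Theorem 7). It is twice the value stated in [1]; Remark 2 explains the discrepancy.

### C. Generalization of main results

For correlated errors, a bound like (2) cannot hold attack by attack. If the error is $0$ with probability $1-\epsilon$ and a fixed nonzero word of $D$ with probability $\epsilon$, then $d_1'$ can be of order $\sqrt\epsilon$. However, a security proof concerns the worst attack, and there the square root disappears again.

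Theorem 8 gives a bound linear in the decoding error for a randomly permuted code. It assumes only a suitable log-concave upper bound on the distribution of the number of errors. For the ideal BB84 protocol on $N$ qubits, Theorem 9 then gives

$$N^{-2}\epsilon_{\rm ph}\le\epsilon_{\rm sec}\le3N^{9/2}\epsilon_{\rm ph},$$

where both parameters are maximized over all coherent attacks. This holds for every linear hash function whose output has at least about 19% of the input length, provided that the test tolerates an error rate of at most $1/2$.

### D. Relation with leftover hashing analysis

The closest results concern averages over universal families. Dupuis [10] proved a Rényi bound which, for Pauli channels, yields the part $s\le1/2$ of the exponent (9) below. Regula and Tomamichel [11] refined it. Regula and Cheng [12] and Cheng, Gao, Li and Qiu [13] showed that its exponent is exact for four-wise independent and fully random hashing, respectively. Tan, Regula and Tomamichel [14] made the BB84 bound linear in the failure probability of the sampling test, while the hashing term keeps its square root.

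These results do not relate the secrecy of a given code to its decoding error. Ours do, and so they apply to any fixed or structured code whose decoding error can be estimated. Our converse for nonlinear functions is taken from Li, Yao and Hayashi [15].

The classical quantity that we estimate comes from [1, Appendix E], where it serves as a lower bound on $d_1'$. Our new step moves an error pattern along the support of a competing codeword until decoding is about to fail, and shows that little is lost on the way. It uses the path decomposition of flows [18] and Lubell's random chains [19].

### E. Organization

Section II reduces the problem to a classical quantity. Sections III and IV treat independent errors in the single-shot and asymptotic settings. Section V treats correlated errors, and Section VI applies the result to BB84. The lemmas are proved in the appendices.

## II. Preparation

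### A. Hash functions and security criteria

Logarithms are natural, and $|x|$ is the Hamming weight. A *linear hash function* is a surjective linear map $f:\mathbb F_2^n\to\mathbb F_2^l$. Its dual code $D=(\operatorname{Ker}f)^\perp$ has dimension $l$. An ensemble of such maps is *$\varepsilon$-almost dual universal$_2$* if $\Pr[c\in D]\le\varepsilon2^{l-n}$ for every $c\neq0$ [7].

For a c-q sub-state $\rho_{A,E}$, we use the criteria of [1]:

$$d_1':=\|\rho_{f(A),E}-\rho_{\rm mix}\otimes\rho_E\|_1,\qquad I':=l\log2-H(f(A)|E).$$

Here $\rho_{\rm mix}$ is the completely mixed state, and $I'$ is used only for normalized states. A TP-CP map on $E$ cannot increase $d_1'$.

### B. Phase error distribution

Let $Q(x,z)$ be a sub-distribution, where $x\in\mathbb F_2^n$ and $z$ ranges over a finite set. Given vectors $\psi_{x,z}$ with $\|\psi_{x,z}\|^2=Q(x,z)$, consider

$$\sum_{a,z}2^{-n}|a\rangle\langle a|\otimes|z\rangle\langle z|\otimes|\phi_{a,z}\rangle\langle\phi_{a,z}|,\qquad \phi_{a,z}:=\sum_x(-1)^{a\cdot x}\psi_{x,z}. \tag{3}$$

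We say that $\rho_{A,E}$ *has phase error distribution* $Q$ if it is obtained from a sub-state (3) by a TP-CP map on the last two factors. We may always forget $z$ by passing to the vectors $\sum_z\psi_{x,z}\otimes|z\rangle$.

This is the usual notion. Suppose that Alice's $n$ qubits are in a pure state with Bob and Eve. Bob performs a measurement, obtains $z$, and makes a guess $g(z)$ of Alice's outcome in the conjugate basis $\{|\tilde u\rangle\}$. Write the resulting unnormalized vector as $\sum_x|\widetilde{x+g(z)}\rangle\otimes\psi_{x,z}$. Then $Q$ is the joint distribution of the error of the guess and of $z$. Measuring Alice's qubits in the computational basis gives (3), and discarding Bob's part gives $\rho_{A,E}$.

The choice $\psi_{x,z}=\sqrt{Q(x,z)}\,|x\rangle$ in (3) is called the *Pauli state* $\rho[Q]$. It arises when Eve holds the whole environment of a Pauli channel with phase error $x$ and bit error $z$ [1, Section VIII].

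### C. Reduction to a classical quantity

For each coset $S$ of $D$ and each $z$, choose a representative $x_{S,z}\in S$, and put

$$\alpha_{S,z}:=Q(x_{S,z},z),\qquad\beta_{S,z}:=\sum_{x\in S\setminus\{x_{S,z}\}}Q(x,z).$$

Define

$$\varphi(\alpha,\beta):=\min\{\alpha,\sqrt{\alpha\beta}\}+\beta .$$

This function is concave and is nondecreasing in both variables. When the representatives maximize $Q(\cdot,z)$ on their cosets, we write

$$P_e:=\sum_{S,z}\beta_{S,z},\qquad\Delta:=\sum_{S,z}\varphi(\alpha_{S,z},\beta_{S,z}).$$

Thus $P_e$ is the error probability of maximum likelihood decoding of $D$.

**Lemma 1.** *If $\rho_{A,E}$ has phase error distribution $Q$, then every choice of representatives satisfies*

$$d_1'\le2\sum_{S,z}\varphi(\alpha_{S,z},\beta_{S,z}). \tag{4}$$

*For the Pauli state $\rho[Q]$, we have $d_1'\ge\max\{\Delta,2P_e\}$. If, in addition, $Q$ is normalized, then $I'=H(X|X+D,Z)$.*

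Lemma 1 is proved in Appendix A.

## III. Independent phase errors: Single-shot case

### A. $L_1$ distinguishability criterion

**Theorem 2.** *Let $0<p\le1/2$. Let $Q$ be a distribution under which $X_1,\dots,X_n$ are independent given $Z$, and every nonzero value of $Q_{X_i|Z}$ is at least $p$. For every state with phase error distribution $Q$ and every linear hash function,*

$$d_1'\le\frac{12}p\,P_e\log\frac e{P_e}.$$

*For the Pauli state $\rho[Q]$, we also have $d_1'\ge2P_e$.*

The independence holds for any collective attack when Bob measures his systems separately. Some dependence on $p$ is necessary: for $n=l=1$ and a phase flip of probability $p$, the Pauli state has $P_e=p$ and $d_1'=2\sqrt{p(1-p)}$.

The core of the proof is the following inequality. It does not use linearity.

**Lemma 3.** *Let $Q=\prod_iQ_i$ be a distribution on $\mathbb F_2^n$ with $Q_i(0),Q_i(1)\ge p>0$. For any $\mathcal F\subset\mathbb F_2^n\setminus\{0\}$, define*

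$$r(x):=\sum_{c\in\mathcal F}\frac{Q(x+c)}{Q(x)}.$$

*Then, for $X\sim Q$ and $0<u\le1$,*

$$\Pr[r(X)\ge u^2]\le\frac{3}{pu}\,\mathrm E\min\{1,r(X)\}. \tag{5}$$

Markov's inequality gives (5) with $1/u^2$ in place of $3/(pu)$, and this leads to a bound of type (1). Lemma 3 is proved in Appendix B.

*Proof of Theorem 2:* First let $Z$ be trivial. We may assume $P_e>0$, since otherwise $\Delta=0$. Define $r$ on the support of $Q$ with $\mathcal F=D\setminus\{0\}$. A word that is nonzero at a deterministic coordinate contributes nothing to $r$. After deleting these coordinates and words, Lemma 3 applies.

The most likely element of a coset has $r=\beta/\alpha$, and every other element has $r\ge1$. Hence

$$\Delta=\mathrm E\min\{1,\sqrt r\},\qquad\mathrm E\min\{1,r\}\le2P_e. \tag{6}$$

By (5),

$$\Delta=\int_0^1\Pr[r\ge u^2]\,du\le P_e+\int_{P_e}^1\frac{6P_e}{pu}\,du\le\frac6pP_e\log\frac e{P_e}.$$

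For general $Z$, both $\Delta$ and $P_e$ are averages of their conditional versions. Since $t\log(e/t)$ is concave, the same bound holds. Lemma 1 completes the proof. ∎

**Remark 1.** Under the assumptions of Theorem 2, let $0<\eta<1$ and suppose that $u:=6P_e/(p\eta)\le1$. Let the decoder declare an erasure when $\beta>u^2\alpha$. By (5) and (6), the erasure probability is at most $\eta$. The probability of an undetected error is at most $u^2$. So postselection squares the error probability of every binary linear code, up to a constant. Chen et al. [16] argued for such a gain for stabilizer codes, assuming a convex rate function. Our statement needs no such assumption, but it does not cover degenerate decoding.

### B. Modified mutual information

**Corollary 4.** *Under the assumptions of Theorem 2, the Pauli state satisfies*

$$P_e\le I'\le P_e\log\frac{e\,2^l}{P_e}. \tag{7}$$

*In particular, when $I'\le1$,*

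$$d_1'\le\frac{12}p\,I'\log\frac e{I'}. \tag{8}$$

*Proof:* By Lemma 1, $I'$ is the average entropy of the posterior distribution of $X$. Each such entropy is at least $-\log\frac\alpha{\alpha+\beta}\ge\frac\beta{\alpha+\beta}$, which gives the lower bound. Fano's inequality gives the upper bound. Since $t\log(e/t)$ increases on $[0,1]$, Theorem 2 yields (8). ∎

Thus, in this setting, the square root in Pinsker's inequality can be removed as well.

### C. Necessity of the logarithm

**Lemma 5.** *Fix $0<p<1/2$, and consider the Pauli state with i.i.d. phase flips of probability $p$ and trivial $Z$. There are a constant $c_p>0$ and linear hash functions with arbitrarily small $P_e>0$ such that $d_1'\ge c_pP_e\log(e/P_e)$.*

Lemma 5 is proved in Appendix C.

## IV. Independent phase errors: Asymptotic case

### A. Equality of exponents

In this section, $P$ is a fixed distribution of $(X,Z)$ on $\mathbb F_2^2$, and the state is $\rho[P]^{\otimes n}=\rho[P^n]$.

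**Theorem 6.** *There is a constant $K$, depending only on $P$, such that every linear hash function on $\mathbb F_2^n$ satisfies*

$$2P_e\le d_1'\le KnP_e,\qquad P_e\le I'\le KnP_e .$$

*Hence the three quantities have the same upper and lower exponential decreasing rates along any sequence of linear hash functions. The same holds for their averages along any sequence of ensembles.*

*Proof:* If $P_e=0$, all three quantities vanish. Otherwise $P_e\ge P_{\min}^n$, where $P_{\min}$ is the least nonzero value of $P$. So the logarithms in Theorem 2 and in (7) are $O(n)$. ∎

At every rate, the best secrecy exponent of linear hashing is therefore the best error exponent of binary linear codes for the noise $X$ with side information $Z$.

### B. Optimal exponent

Define Gallager's convex function [17]

$$\Phi(s):=\log\sum_z\Big(\sum_xP(x,z)^{\frac1{1+s}}\Big)^{1+s},$$

and put

$$e_{\rm r}(R):=\max_{0\le s\le1}\{s(\log2-R)-\Phi(s)\}. \tag{9}$$

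Let $e_{\rm sp}(R)$ be the supremum of the same expression over all $s\ge0$.

**Theorem 7.** *Let $0<R<\log2$, and let the output length be $l=\lceil nR/\log2\rceil$. Every sequence of $e^{o(n)}$-almost dual universal$_2$ ensembles satisfies*

$$\liminf_{n\to\infty}-\frac1n\log\mathrm E\,d_1'\ge e_{\rm r}(R).$$

*Every sequence of functions from $\mathbb F_2^n$ to $\mathbb F_2^l$, linear or not, satisfies*

$$\limsup_{n\to\infty}-\frac1n\log d_1'\le e_{\rm sp}(R).$$

*For $R\ge\log2-\Phi'(1)$, the two bounds coincide.*

*Proof:* Given $(x,z)$, decoding can fail only if $x+x'\in D$ for some $x'\ne x$ with $P^n(x',z)\ge P^n(x,z)$. For $0\le s\le1$, the union bound and $\min\{1,t\}\le t^s$ give

$$\mathrm E\,P_e\le\sum_{x,z}P^n(x,z)\Big(\varepsilon2^{l-n}\sum_{x'}\Big(\frac{P^n(x',z)}{P^n(x,z)}\Big)^{\frac1{1+s}}\Big)^s=(\varepsilon2^{l-n})^se^{n\Phi(s)}.$$

Theorem 6 now gives the first claim.

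For the second claim, let $F_n=\|\sqrt{\rho_{f(A),E}}\sqrt{\rho_{\rm mix}\otimes\rho_E}\|_1$. For any i.i.d. c-q source and any functions with at least $e^{nR}$ output values, Li, Yao and Hayashi [15, Theorem 2 and Proposition 5] showed that

$$\limsup_{n\to\infty}-\frac1n\log(1-F_n^2)\le\sup_{s\ge0}\Big\{-sR-\log\operatorname{Tr}\big(\rho_E^{-\frac s{2(1+s)}}\rho_{A,E}\,\rho_E^{-\frac s{2(1+s)}}\big)^{1+s}\Big\},$$

where the right side refers to one copy. For $\rho[P]$, the operator in parentheses has one block of rank at most one for each $(a,z)$. Its eigenvalue is $\frac12\sum_xP(x,z)^{1/(1+s)}$. So the trace equals $2^{-s}e^{\Phi(s)}$, and the right side is $e_{\rm sp}(R)$. The Fuchs–van de Graaf inequality gives $d_1'\ge2(1-F_n)\ge1-F_n^2$.

Finally, the expression in (9) is concave in $s$. Its derivative at $s=1$ is nonpositive when $R\ge\log2-\Phi'(1)$. ∎

**Remark 2.** For trivial $Z$ and a uniformly random linear hash function, [1, Appendix E] states that the exponent of $\mathrm E\,d_1'$ equals $e_{\rm r}(R)/2$. Theorem 7 shows that this is incorrect whenever $e_{\rm r}(R)>0$. At high rates, it already conflicts with [10]. In the asymptotic evaluation of the quantity $B_{n,m}(Q_1,Q_2)$ there, the term $1$ in the denominator is neglected. This term dominates for $Q_2=P_X$, the choice that gives the stated value. The upper bounds on leaked information in [1] are not affected.

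## V. Correlated phase errors

Choose an element of minimum weight, called the leader, in each coset of $D$. Let $\gamma(w)$ be the fraction of strings of weight $w$ that are not leaders. This is the failure probability of minimum weight decoding on a uniformly random error of weight $w$. It does not depend on how ties are broken.

We use the permuted code ensemble of [1], [7]. That is, the coordinates undergo a uniformly random public permutation $\pi$ before a fixed function $f$ is applied.

**Theorem 8.** *Let $q(0)\ge\dots\ge q(n)>0$ satisfy $q(w)\le\Lambda q(w+1)$ for $w<n$. Assume that $b(w):=\binom nwq(w)$ is log-concave. Let a sub-state have a phase error distribution $Q$ with $Q(|X|=w)\le b(w)$ for all $w$. Then every linear hash function satisfies*

$$\mathrm E_\pi d_1'\le2(\Lambda n^{3/2}+2)\,\bar P,\qquad\bar P:=\sum_wb(w)\gamma(w).$$

*Proof:* **Step 1: symmetrization.** Forget $z$, and apply (4) to the permuted code with the permuted leaders. We have $\mathrm E_\pi Q(\pi x)\le q(|x|)$. Since $\varphi$ is concave and nondecreasing,

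$$\mathrm E_\pi d_1'\le2\sum_S\varphi(\alpha_S,\beta_S),$$

where $\alpha_S$ and $\beta_S$ are now computed from the function $x\mapsto q(|x|)$ and the leaders of $D$. In particular, $\sum_S\beta_S=\bar P$.

Below, $c$ and $c'$ range over $D\setminus\{0\}$, which we may assume to be nonempty. Put $B(x):=\sum_cq(|x+c|)$. Call $x$ *good* if $B(x)<q(|x|)$. Call it *critical* if it is good and $B(x)\ge q(|x|)/\Lambda^2$.

A good string is the unique lightest element of its coset $S$, and $B(x)=\beta_S$. A coset without a good string has $\alpha_S\le\beta_S$. Therefore

$$\sum_S\varphi(\alpha_S,\beta_S)\le2\bar P+\sum_{x\ \rm good}\sqrt{q(|x|)B(x)}. \tag{10}$$

**Step 2: distributing the square root over codewords.** Define

$$\nu(x,c):=\#\{c':|x+c'|\le|x+c|\},\qquad g(x,c):=\sqrt{\frac{q(|x|)\,q(|x+c|)}{\nu(x,c)}}.$$

For good $x$, we have

$$\sqrt{q(|x|)B(x)}\le\sum_cg(x,c)\le\sqrt{n\,q(|x|)B(x)}. \tag{11}$$

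The first inequality follows from $\nu(x,c)q(|x+c|)\le B(x)$, which holds because $q$ is nonincreasing. For the second, the words $c$ with a given value of $|x+c|\in\{1,\dots,n\}$ contribute at most $1$ to $\sum_c1/\nu(x,c)$. So this sum is at most $n$, and the Schwarz inequality applies.

**Step 3: motion along a codeword.** We claim that each $c$ satisfies

$$\sum_{x\ \rm good}g(x,c)\le n\sum_{x\ \rm critical}g(x,c). \tag{12}$$

Let $d=|c|$. Fix the coordinates outside the support of $c$, and let them contain $n_1$ ones and $n_0$ zeros. Start from the string $x^0$ that vanishes on the support. Change these $d$ coordinates to $1$ in a uniformly random order, obtaining $x^0,\dots,x^d$. For any function $F$, the sum of $F$ over this subcube equals $\mathrm E\sum_t\binom dtF(x^t)$. So it suffices to compare the numbers $G_t:=\binom dtg(x^t,c)$ along one chain.

Suppose that $x^t$ is good but not critical. Put $w:=|x^t|=n_1+t$ and $w':=|x^t+c|=n_1+d-t$. Since $q(w')<q(w)/\Lambda^2$, we have $w'\ge w+3$, and hence $d-t>t+1$. The next string is good, because

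$$B(x^{t+1})\le\Lambda B(x^t)<q(w)/\Lambda\le q(w+1).$$

Further, $|x^{t+1}+c'|\le w'-1$ implies $|x^t+c'|\le w'$. Thus $\nu(x^{t+1},c)\le\nu(x^t,c)$. Log-concavity gives $b(w+1)b(w'-1)\ge b(w)b(w')$, and so

$$\frac{q(w+1)q(w'-1)}{q(w)q(w')}\ge\frac{w+1}{w'}\cdot\frac{n-w'+1}{n-w}=\frac{n_1+t+1}{n_1+d-t}\cdot\frac{n_0+t+1}{n_0+d-t}\ge\Big(\frac{t+1}{d-t}\Big)^2.$$

Since $\binom d{t+1}/\binom dt=(d-t)/(t+1)$, we obtain $G_{t+1}\ge G_t$.

Consequently, from any good index $t$, the chain reaches a critical index $t^*\ge t$ with $G_{t^*}\ge G_t$. Good indices satisfy $t<d/2$, so there are at most $n$ of them. This proves (12).

**Step 4: conclusion.** A critical string satisfies $\sqrt{q(|x|)B(x)}\le\Lambda B(x)$. By (11) and (12),

$$\sum_{x\ \rm good}\sqrt{q(|x|)B(x)}\le\Lambda n^{3/2}\sum_{x\ \rm critical}B(x)\le\Lambda n^{3/2}\bar P.$$

Substitution into (10) completes the proof. ∎

## VI. Application to the BB84 protocol

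### A. Protocol

We use the entanglement-based form with ideal qubit measurements. Alice and Bob each hold $N=n+m$ qubits, where $m\ge1$, in an arbitrary joint state with Eve.

1. They apply a uniformly random public permutation to the $N$ positions.
2. They measure the last $m$ positions in the conjugate basis and announce the results. They accept if the number $j$ of disagreements is at most $k$.
3. Alice measures her first $n$ qubits in the computational basis, obtains $A$, and outputs $f(A)$.

Let $\epsilon_{\rm sec}$ be the supremum, over all initial states, of $d_1'$ for the accepted sub-state. Eve's system includes the announcements. As in [4], reconciliation messages are taken to be encrypted; Subsection C treats a public syndrome.

Let $X$ be the pattern of disagreements that would occur if the first $n$ positions were also measured in the conjugate basis. Let $\epsilon_{\rm ph}$ be the supremum of the probability that the protocol accepts and $X$ is not a leader.

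### B. Security against coherent attacks

**Theorem 9.** *Assume that $k\le m/2$ and*

$$2^{n-l+1}\le\binom n{\lfloor n/4\rfloor}. \tag{13}$$

*Then every linear hash function $f:\mathbb F_2^n\to\mathbb F_2^l$ satisfies*

$$N^{-2}\epsilon_{\rm ph}\le\epsilon_{\rm sec}\le3N^{9/2}\epsilon_{\rm ph}.$$

For large $n$, condition (13) holds when $l\ge0.19n$.

*Proof:* **Step 1: the sampling probabilities.** Condition (13) forces $n\ge4$, so $k+1\le N/2$. The total number $T$ of conjugate-basis disagreements is independent of the permutation. The probability of $j$ disagreements in the test and $|X|=w$ is therefore $\Pr[T=w+j]\,b_j(w)$, where

$$b_j(w):=\binom nw\binom mj\Big/\binom N{w+j}.$$

Given these values, $X$ is uniform among the strings of weight $w$. The ratio

$$\frac{b_j(w+1)}{b_j(w)}=\frac{w+j+1}{w+1}\cdot\frac{n-w}{n-w+m-j} \tag{14}$$

is nonincreasing in $w$, so $b_j$ is log-concave. For $j\le k$, this ratio is at most $1$ when $w\ge h:=\lfloor n/2\rfloor$. Put

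$$\epsilon_*:=\max_{j\le k,\ w\le h}b_j(w)\gamma(w).$$

There are $2^{n-l}$ leaders. Hence (13) gives $\gamma(w)\ge1/2$ for $\lfloor n/4\rfloor\le w\le h$, and therefore

$$b_j(w)\le2\epsilon_*\qquad(j\le k,\ w\ge\lfloor n/4\rfloor). \tag{15}$$

In particular, $b_j(w)\gamma(w)\le2\epsilon_*$ for all $w$. Since Eve can give $T$ any fixed value,

$$\epsilon_*\le\epsilon_{\rm ph}\le2(k+1)\epsilon_*\le N\epsilon_*. \tag{16}$$

The identity $\binom Nt^{-1}=(N+1)\int_0^1y^t(1-y)^{N-t}dy$ gives $\sum_wb_j(w)=(N+1)/(m+1)\ge1$. So some $w_0$ has $b_j(w_0)\ge1/N$. For $w>h$, log-concavity and (15) give

$$b_j(w)\le N\,b_j\big(\lfloor\tfrac{w+w_0}2\rfloor\big)\,b_j\big(\lceil\tfrac{w+w_0}2\rceil\big)\le4N\epsilon_*^2. \tag{17}$$

**Step 2: the upper bound.** The value $j$ is public, so $d_1'$ is a sum of contributions from $j=0,\dots,k$. Fix $j$. Represent its sub-state as in (3), counting Alice's test qubits as part of Bob's system.

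Delete the vectors $\psi_{x,z}$ with $|x|>h$. By (17), their total squared norm $\eta$ is at most $4N\epsilon_*^2$. A purification of the sub-state changes by a vector of norm $\sqrt\eta$. So the sub-state changes by at most $2\sqrt\eta$ in trace norm, and $d_1'$ changes by at most $4\sqrt\eta\le8\sqrt N\epsilon_*$.

For the remaining sub-state, define $q(w):=\binom mj/\binom N{w+j}$ for $w\le h$, and $q(w+1):=q(w)/N$ for $w\ge h$. Since $h+j\le N/2$, this sequence is nonincreasing, and we may take $\Lambda=N$. The consecutive ratios of $b(w)=\binom nwq(w)$ equal (14) for $w<h$. For $w\ge h$, they are decreasing and at most (14). Thus $b$ is log-concave and $b\le b_j$, which gives $\bar P\le2N\epsilon_*$.

The protocol is unchanged if the first $n$ positions undergo a further independent public permutation. Hence Theorem 8 applies. Summing over $j$, we obtain

$$\epsilon_{\rm sec}\le\frac N2\Big(4N(N^{5/2}+2)+8\sqrt N\Big)\epsilon_*\le3N^{9/2}\epsilon_*. \tag{18}$$

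**Step 3: the lower bound.** Let $j$ attain the maximum defining $\epsilon_*$. Eve applies phase flips to $N$ maximally entangled pairs and keeps the environment. She chooses $T$ uniformly from $\{j,\dots,j+h\}$, and the pattern uniformly given $T$.

Consider the part of the final state in which the test pattern $z$ has weight $j$. Apart from independent public randomness and a relabeling of Eve's system, it is the Pauli state with

$$Q(x,z)=\frac{\mathbf 1[|x|\le h]}{(h+1)\binom N{|x|+j}}.$$

This is nonincreasing in $|x|$, so minimum weight decoding is maximum likelihood decoding. Lemma 1 gives $\epsilon_{\rm sec}\ge2\epsilon_*/(h+1)\ge\epsilon_*/N$. Together with (16) and (18), this proves the theorem. ∎

**Remark 3.** Averaging (18) over an $\varepsilon$-almost dual universal$_2$ ensemble gives, under the same assumptions,

$$\epsilon_{\rm sec}\le3N^{9/2}\sum_{j\le k}\sum_{w\le n/2}b_j(w)\min\Big\{1,\ \varepsilon2^{l-n}\sum_{v\le w}\binom nv\Big\}.$$

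Neither the sampling term nor the hashing term is under a square root. The polynomial factor is not optimized, and we do not claim better key rates than [14] at practical block lengths.

### C. Secret key generation with error correction

Suppose that Alice announces a linear syndrome $f_1(A)$ and keeps the key $f_2(A)$, where $f=(f_1,f_2)$ is a linear hash function. Write $d_1'(\,\cdot\,|\,\cdot\,)$ to display the key and the adversary's system. The triangle inequality gives

$$d_1'(f_2(A)|f_1(A),E)\le d_1'(f(A)|E)+d_1'(f_1(A)|E)\le2\,d_1'(f(A)|E).$$

So the upper bounds on $d_1'$ in Theorems 2, 8 and 9 hold for this protocol with an additional factor $2$ and with $D=(\operatorname{Ker}f)^\perp$. We do not claim the lower bounds in this case.

## VII. Conclusion

For independent qubit Pauli errors, we have shown that the composable secrecy of every linear hash function is its phase error probability, up to a noise-dependent constant and a necessary logarithm. For i.i.d. channels, this identifies the exponents of the two criteria of [1] for linear hashing, and gives the optimal $L_1$ exponent above the critical rate. Under the assumptions of Theorem 9, the same identification holds for the worst coherent attack on BB84, up to a polynomial factor.

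Three questions remain open: whether this polynomial factor can be made logarithmic, whether condition (13) can be removed, and whether a two-sided bound holds when the syndrome is public.

## Appendix A: Proof of Lemma 1

It suffices to treat the sub-state (3). Different values of $z$ give orthogonal blocks, so we fix $z$ and omit it. Put $v_{a,S}:=\sum_{x\in S}(-1)^{a\cdot x}\psi_x$. Orthogonality of characters gives

$$\sum_{a'\in a+\operatorname{Ker}f}2^{-n}|\phi_{a'}\rangle\langle\phi_{a'}|=2^{-l}\sum_S|v_{a,S}\rangle\langle v_{a,S}|,\qquad\rho_E=\sum_x|\psi_x\rangle\langle\psi_x|. \tag{19}$$

Hence, with $a$ uniform on $\mathbb F_2^n$,

$$d_1'=\mathrm E_a\Big\|\sum_SY_{a,S}\Big\|_1,\qquad Y_{a,S}:=|v_{a,S}\rangle\langle v_{a,S}|-\sum_{x\in S}|\psi_x\rangle\langle\psi_x|.$$

Fix $S$, and write $v_{a,S}=\xi+\zeta$, where $\xi=\pm\psi_{x_S}$ is the term of the representative. Then $\mathrm E_a\|\zeta\|^2=\beta$ and $\mathrm E_a\|v_{a,S}\|^2=\alpha+\beta$. The definition of $Y_{a,S}$ gives $\mathrm E_a\|Y_{a,S}\|_1\le2(\alpha+\beta)$. The expansion

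$$Y_{a,S}=|\xi\rangle\langle\zeta|+|\zeta\rangle\langle\xi|+|\zeta\rangle\langle\zeta|-\sum_{x\in S\setminus\{x_S\}}|\psi_x\rangle\langle\psi_x|$$

gives $\mathrm E_a\|Y_{a,S}\|_1\le2\sqrt{\alpha\beta}+2\beta$. These two bounds prove (4).

For the Pauli state, the operators $Y=Y_{a,S}$ for different $S$ have orthogonal supports, so their norms add. Take a coset of positive mass and its most likely representative, and put $W:=I-2|x_S\rangle\langle x_S|$. Then

$$\|Y\|_1\ge\tfrac12\|Y-WYW\|_1=\big\||\xi\rangle\langle\zeta|+|\zeta\rangle\langle\xi|\big\|_1=2\sqrt{\alpha\beta}.$$

This is the single-shot lower bound of [1, Appendix E]. Also $\operatorname{Tr}Y=0$, so with $v=v_{a,S}$,

$$\|Y\|_1\ge2\frac{\langle v|Y|v\rangle}{\|v\|^2}=2\Big(\alpha+\beta-\frac{\sum_{x\in S}Q(x)^2}{\alpha+\beta}\Big)\ge2\beta.$$

The second bound gives $d_1'\ge2P_e$. The average of the two bounds gives $d_1'\ge\Delta$.

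Finally, $f(A)$ is uniform in a normalized Pauli state. By (19), $\rho_E$ has eigenvalues $Q(x,z)$, and Eve's state given the key has eigenvalues $\sum_{x\in S}Q(x,z)$. Hence $I'=H(X,Z)-H(X+D,Z)$. ∎

## Appendix B: Proof of Lemma 3

After translating $x$, we may assume that

$$\lambda_i:=\log\frac{Q_i(0)}{Q_i(1)}\in[0,L],\qquad L:=\log\frac1p.$$

### A. Reduction to one word

We have $u\,\mathbf 1[r\ge u^2]\le r\min\{u/r,1/u\}$ and $\min\{1,r\}=r\min\{1/r,1\}$. Also $Q(x)r(x)=\sum_{c\in\mathcal F}Q(x+c)$. So it suffices to show, for each $c\in\mathcal F$, that

$$\sum_xQ(x+c)\min\Big\{\frac u{r(x)},\frac1u\Big\}\le3e^L\sum_xQ(x+c)\min\Big\{\frac1{r(x)},1\Big\}.$$

Where $r(x)\ge1$, this holds term by term. With $U:=\{x:r(x)<1\}$, it remains to prove

$$\sum_{x\in U}Q(x+c)\min\Big\{\frac u{r(x)},\frac1u\Big\}\le3e^L\sum_{x\in U}Q(x+c). \tag{20}$$

### B. Decomposition into paths

Let $J:=\{i:c_i=1,\ \lambda_i>0\}$. For each $x\in U$ and each $i\in J$ with $x_i=0$, draw a directed edge $(x,i)$ that changes $x_i$ to $1$. Give it the flow $\lambda_i$. The resulting graph is acyclic.

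For $x\in U$, we have $Q(x+c)/Q(x)\le r(x)<1$, that is,

$$\sum_{i\in J:\,x_i=1}\lambda_i<\sum_{i\in J:\,x_i=0}\lambda_i. \tag{21}$$

The right side is the outflow at $x$, and the left side bounds the inflow. Thus only vertices outside $U$ absorb flow. An acyclic flow is a nonnegative combination of directed paths that end at absorbing vertices [18]. Hence there are weights $\mu(\Gamma)\ge0$ on paths ending outside $U$ such that every edge satisfies $\sum_{\Gamma\ni(x,i)}\mu(\Gamma)=\lambda_i$.

Put $V(x):=\sum_{i\in J:\,x_i=0}\lambda_i^2$, which is positive on $U$ by (21). Every function $F$ on $U$ then satisfies

$$\sum_{x\in U}F(x)=\sum_\Gamma\mu(\Gamma)\sum_{(x,i)\in\Gamma}\frac{\lambda_i}{V(x)}F(x). \tag{22}$$

We apply (22) to both sides of (20) and compare them path by path.

### C. Comparison along one path

Number the vertices of a path backwards, so that $x^0\notin U$ is its end and $x^1,x^2,\dots\in U$. Let $\delta_k$ be the value $\lambda_i$ of the edge from $x^k$ to $x^{k-1}$. Put $t_0:=0$ and $t_k:=\delta_1+\dots+\delta_k$.

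An edge $(x,i)$ multiplies $Q(x+c)$ by $e^{\lambda_i}$. It multiplies each term of $r(x)$ by either $1$ or $e^{2\lambda_i}$. Since $r(x^0)\ge1$,

$$Q(x^k+c)=Q(x^0+c)e^{-t_k},\qquad r(x^k)\ge e^{-2t_k}.$$

With $\tau:=\log(1/u)$, it follows that

$$Q(x^k+c)\min\Big\{\frac u{r(x^k)},\frac1u\Big\}\le Q(x^0+c)\,e^{-|t_k-\tau|}.$$

The weights $1/V(x^k)$ decrease in $k$. By summation by parts, it therefore suffices to prove, for every $m$ up to the length of the path, that

$$\sum_{k=1}^m\delta_ke^{-|t_k-\tau|}\le3e^L\sum_{k=1}^m\delta_ke^{-t_k}. \tag{23}$$

For $t\in[t_{k-1},t_k]$, the number $|t_k-\tau|$ is at least the distance from $t$ to $[\tau-L,\tau]$. Integrating over $t$ shows that the left sum is at most $2+L$. It is also at most $t_m$. Since $t/(1-e^{-t})$ is increasing,

$$\sum_{k=1}^m\delta_ke^{-|t_k-\tau|}\le\min\{t_m,2+L\}\le\frac{2+L}{1-e^{-2}}\,(1-e^{-t_m}).$$

On the other hand, $\delta_k\le L$ gives

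$$1-e^{-t_m}=\sum_{k=1}^m(e^{\delta_k}-1)e^{-t_k}\le\frac{e^L-1}L\sum_{k=1}^m\delta_ke^{-t_k}.$$

The inequality $\tanh(L/2)\le L/2$ is equivalent to $(2+L)(e^L-1)/L\le2e^L$. As $2/(1-e^{-2})<3$, we obtain (23). ∎

## Appendix C: Proof of Lemma 5

Put $\theta:=p/(1-p)$, and fix an integer $t\ge1$. In a block of length $2d$, exactly $d-i$ errors occur with probability

$$\pi_i=\binom{2d}{d-i}\big(p(1-p)\big)^d\theta^{-i}.$$

Let $D$ be the direct sum of $M:=\lceil\theta^t/\pi_0\rceil$ repetition codes of length $2d$. As $d\to\infty$, we have $\pi_0\to0$ and $M\pi_i\to\theta^{t-i}$ for each fixed $i$.

The decoding error of one block lies between $\pi_0/2$ and $\pi_0/(1-\theta)$. So, for large $d$, the ratio $P_e/\theta^t$ lies between two positive constants that depend only on $p$.

If some block has exactly $d-i$ errors, then $r\ge\theta^{2i}$. Since $1-e^{-y}>y/2$ for $0<y\le1$, all large $d$ satisfy

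$$\Pr[r\ge\theta^{2i}]\ge1-(1-\pi_i)^M\ge\tfrac12\theta^{t-i}\qquad(0\le i\le t).$$

By Lemma 1 and (6),

$$d_1'\ge\Delta\ge\sum_{i=0}^t(\theta^i-\theta^{i+1})\tfrac12\theta^{t-i}=\tfrac12(1-\theta)(t+1)\theta^t.$$

This is at least $c_pP_e\log(e/P_e)$, and $t$ is arbitrary. ∎

## References

[1] M. Hayashi, "Large deviation analysis for quantum security via smoothing of Rényi entropy of order 2," arXiv:1202.0322.

[2] R. Renner and R. König, "Universally composable privacy amplification against quantum adversaries," *Proc. TCC*, 2005.

[3] P. W. Shor and J. Preskill, "Simple proof of security of the BB84 quantum key distribution protocol," *Phys. Rev. Lett.* 85, 441, 2000.

[4] M. Koashi, "Simple security proof of quantum key distribution based on complementarity," *New J. Phys.* 11, 045018, 2009.

[5] M. Hayashi, "Upper bounds of eavesdropper's performances in finite-length code with the decoy method," *Phys. Rev. A* 76, 012329, 2007.

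[6] M. Hayashi and T. Tsurumaru, "Concise and tight security analysis of the Bennett-Brassard 1984 protocol with finite key lengths," arXiv:1107.0589.

[7] T. Tsurumaru and M. Hayashi, "Dual universality of hash functions and its applications to quantum cryptography," arXiv:1101.0064.

[8] T. Tsurumaru, "Leftover hashing from quantum error correction: Unifying the two approaches to the security proof of quantum key distribution," arXiv:1809.05479.

[9] T. Matsuura, S. Yamano, Y. Kuramochi, T. Sasaki, and M. Koashi, "Asymptotically tight security analysis of quantum key distribution based on universal source compression," arXiv:2504.07356.

[10] F. Dupuis, "Privacy amplification and decoupling without smoothing," *IEEE Trans. Inf. Theory* 69, 7784, 2023.

[11] B. Regula and M. Tomamichel, "Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification," arXiv:2603.04493.

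[12] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[13] H.-C. Cheng, L. Gao, S.-B. Li, and H. Qiu, "Exponential analysis for trace-distance errors in quantum information theory," arXiv:2611.34468.

[14] M. S. Tan, B. Regula, and M. Tomamichel, "Making the most of leftovers: Improved privacy amplification for quantum key distribution," arXiv:2609.38306.

[15] K. Li, Y. Yao, and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," arXiv:2111.01075.

[16] H. Chen, D. Xu, G. M. Sommers, D. A. Huse, J. D. Thompson, and S. Gopalakrishnan, "Scalable accuracy gains from postselection in quantum error correcting codes," arXiv:2510.05222.

[17] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[18] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

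[19] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory* 1, 299, 1966.
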